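\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\paragraph}[1]{\medskip\noindent{\bf #1}:}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}{\operatorname{avg}}

\begin{document}
\title{Arbitrary Tie-Breaking in the 3-Majority Consensus Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the 3-majority dynamics still reaches consensus quickly if ties are broken in an arbitrary way. The answer depends on whether the nodes update one at a time or all at once.

\medskip
There are $n$ nodes, each with one of $k$ opinions. A node updates by looking at its own opinion and those of two random nodes, and adopting the majority. If the three opinions differ, it picks one of them by a \emph{tie-breaking rule} that is common to all nodes and may depend on the names of the opinions. No node is corrupted.

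\medskip
Ghaffari and Lengler proved a bound of $O(k\log n)$ synchronous rounds for $k=O(\sqrt{n/\log n})$ and the rule ``keep your own opinion''. We prove that under \emph{asynchronous} updates, parallel time $O(k\log n)$ suffices with high probability for every rule, every $k\le n$ and every initial configuration. This is optimal for $k\le n^{1/2-\Omega(1)}$. Under \emph{synchronous} updates the statement is false. For a large constant $k$, we construct a fixed randomized rule and an initial configuration from which all opinions survive for $e^{\Omega(n)}$ rounds. If the rule may change periodically with the round, then $16$ opinions, deterministic rules and the balanced initial configuration suffice.
\end{abstract}

\section{Introduction and Related Work}
This paper studies how the convergence time of the 3-majority dynamics depends on the way ties are broken. With many opinions of similar size, almost every update is a tie, so the tie-breaking rule decides almost everything that the nodes do. The abstract of Ghaffari and Lengler \cite{GL} describes the dynamics with ties ``broken arbitrarily'', and their analysis then fixes one rule. We ask whether that freedom is real.

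\paragraph{The Dynamics} Each of $n$ nodes holds an opinion in $[k]=\{1,\dots,k\}$. To \emph{update}, a node draws two of the $n$ nodes, independently and uniformly, and considers their opinions together with its own. If an opinion occurs at least twice, the node adopts it. Otherwise there is a \emph{tie}. A \emph{rule} assigns to each ordered triple of distinct opinions a probability distribution on these three opinions, and the node samples its new opinion from that distribution. All nodes use the same rule, with independent randomness. A \emph{schedule} is a sequence of rules, one per time step, fixed before the process starts.

In the \emph{synchronous} model, all nodes update simultaneously in each round. In the \emph{asynchronous} model, one uniformly random node updates in each step, and $n$ steps make one unit of parallel time. We have \emph{consensus} when all nodes agree.

Keeping one's own opinion gives the process of \cite{GL}, also called 2-Choices. Taking the middle value gives the median dynamics \cite{DGMSS}. Other rules create cyclic dominance among the opinions, or favor whichever group of opinions is currently rare.

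\subsection{Prior Analysis and Ours}
\paragraph{Prior Analysis} Improving on Becchetti et al.\ \cite{B16}, Ghaffari and Lengler \cite{GL} showed that synchronous 2-Choices converges in $O(k\log n)$ rounds for $k=O(\sqrt{n/\log n})$, even against a bounded adversary. Without an adversary, Shimizu and Shiraga \cite{SS} extended this bound to $k=o(n/\log^2n)$, and obtained $\tilde O(k)$ for all $k$. Cooper et al.\ \cite{C25} analyzed the asynchronous variant with three fresh samples and ties resolved by the third. They proved parallel time $O(k\log n)$ for $k\le c\sqrt{n/\log n}$, and $\tilde O(\min\{k,\sqrt n\})$ in general. Recent work gives bounds in terms of the largest initial support \cite{DA} and for larger samples \cite{D26}.

All of these results concern rules that ignore the names of the opinions, and the proofs show that a lead, once gained, tends to grow. For a general rule this is false: an opinion with $40\%$ of the nodes that loses all ties has only $35.2\%$ in expectation one round later. We know of no earlier bound for general rules.

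\begin{framed}
\noindent\textbf{Our Contribution}: Ties can be broken arbitrarily under asynchronous updates, but not under synchronous updates.

\begin{theorem}\label{thm:async}
Let $n\ge40$ and $2\le k\le n$. For every schedule and every initial configuration, the asynchronous dynamics reaches consensus within $(16k+43)\,n\ln n$ steps with probability $1-O(n^{-3})$. For fixed $\eta>0$ and $k\le n^{1/2-\eta}$, some rule and initial configuration require $\Omega(kn\log n)$ steps with probability at least $1-2n^{-\eta}$.
\end{theorem}

\begin{theorem}\label{thm:sync}
In each of the following settings there is a constant $c>0$ such that, for all large $n$, with probability at least $1-e^{-cn}$, every opinion keeps at least $cn$ supporters for $e^{cn}$ synchronous rounds.
\begin{enumerate}
\item[(a)] $k=16$, a certain schedule of deterministic rules with period $15$, and a balanced initial configuration.
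\item[(b)] A certain constant $k$, a certain fixed randomized rule that depends only on the set of the three tied opinions, and a suitable initial configuration.
\end{enumerate}
\end{theorem}
\end{framed}

So the rule in (b) needs exponential time synchronously and $O(\log n)$ parallel time asynchronously. This does not contradict the theorem of \cite{GL}, which is about one particular rule. The constant $k$ in (b) is very large, and we leave open whether a fixed \emph{deterministic} rule can have the same effect. We do not treat corrupted nodes, or rules that differ between nodes or react to the global configuration.

\subsection{Other Related Work}
Becchetti et al.\ \cite{B14} considered general deterministic three-input rules and showed that ties must be broken evenly if the \emph{plurality} opinion is to win. Our question is whether any opinion wins. Berenbrink et al.\ \cite{B17} showed that keeping one's opinion when two samples disagree can be polynomially slower than copying a sample. Czyzowicz et al.\ \cite{Cz} proved polynomial convergence for all Lotka--Volterra population protocols, in which one agent of a pair may copy the other. An exponential gap between the two update models is known for the minority dynamics \cite{B24}, where it is synchrony that helps.

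We borrow several ideas from dynamical systems. The density $1/\prod_i p_i$ is a classical Dulac function for replicator equations, whose zero-sum case is conservative \cite{HS}. Volume expansion has been used to prove non-convergence of learning in games \cite{CP}. Our asynchronous proof turns this idea into an exact inequality for the finite Markov chain, valid also for opinions with few or no supporters. Stabilizing an unstable equilibrium by periodic switching, as in Theorem~\ref{thm:sync}(a), is a familiar theme in control theory \cite{Br}. The clock in (b) is a perturbed rock--paper--scissors replicator flow, analyzed by standard averaging.

\section{Analysis Intuition and Outline}
We write $p_i$ for the fraction of nodes with opinion $i$, and $\Sigma_2=\sum_ip_i^2$. Given a rule, let $\Phi(p)$ be the distribution of the outcome of an update whose three inputs are drawn independently from $p$. This is a polynomial map. One synchronous round satisfies $\E[p^{new}]=\Phi(p)$.

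\subsection{Intuition Based on a First-Order Analysis}
To first order, the asynchronous process follows $\dot p=\Phi(p)-p$. Mass moves from $i$ to $j$ at rate $p_ip_j(p_j+a_{ij})$. Here $p_j$ comes from majorities, while $a_{ij}$ comes from ties and involves only the \emph{other} opinions. After dividing by $\prod_lp_l$, the tie term is constant along the direction in which it moves mass. Therefore ties preserve the volume $dp/\prod_lp_l$, whatever the rule is. Majorities expand this volume at rate $\sum_{i\ne j}p_ip_j=1-\Sigma_2$. In a population of size $n$, the whole state space is only $n^{O(k)}$ times as large as a single configuration. So the expansion cannot last longer than $O(k\log n)$, and it slows down only when one opinion dominates.

For synchronous rounds the accounting is different. Suppose that the derivative of $\Phi$ at a fixed point has eigenvalues $\lambda_j$. The asynchronous flow changes volume at rate $\sum_j(\lambda_j-1)$, but a round multiplies it by $\prod_j|\lambda_j|$. One eigenvalue near $0$ costs the sum only about $1$, and it makes the product tiny. A rule can thus almost erase the imbalance in one direction while amplifying the others only slightly. Cycling through all directions stabilizes the system. A fixed rule cannot read the time, so for Theorem~\ref{thm:sync}(b) the opinions themselves must form a clock, and the opinions that form the clock must be stabilized as well.

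\subsection{Analysis Outline}
We establish seven properties. The first three concern the asynchronous model.

\paragraph{A Weight on Configurations} Let $x\in\mathbb Z_{\ge0}^k$ be the vector of supports, and let $P$ be the transition matrix of one step under any rule. Define
\[
\psi(s)=\max\Big\{s,\frac1{16k}\Big\},\qquad \mu(x)=\prod_{i=1}^k\frac1{\psi(x_i)}.
\]

\begin{lemma}[Property (P1)]
For every configuration $y$,
\[
\sum_x\mu(x)P(x,y)\le\Big(1-\frac{7/8-\Sigma_2(y)}{n}\Big)\mu(y).
\]
\end{lemma}

\begin{lemma}[Property (P2)]
If some opinion has at least $3n/4$ supporters, then under any schedule, consensus follows within $\lceil18n\ln n\rceil$ steps with probability at least $1-n^{-3}-2^{-n/12}$.
\end{lemma}

\begin{lemma}[Property (P3)]
Let $2\le k\le n^{1/2-\eta}$, let all initial supports differ by at most $1$, and let nodes keep their own opinion in ties. With probability at least $1-2n^{-\eta}$, there is no consensus within $\frac\eta4kn\ln n$ steps.
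\end{lemma}

These give Theorem~\ref{thm:async} as follows. Start from $x^0$. Let $\nu_t(y)$ be the probability of being at $y$ after $t$ steps, with all supports below $3n/4$ up to and including that time. Such a $y$ has $\Sigma_2(y)<3/4$. Since $\mu$ does not depend on the rule, (P1) and induction give
\[
\nu_t(y)\le\Big(1-\frac1{8n}\Big)^t\frac{\mu(y)}{\mu(x^0)}.
\]
Summing over each coordinate separately gives $\sum_y\mu(y)\le(16k+1+\ln n)^k$. By the AM--GM inequality, $1/\mu(x^0)\le\prod_i(x_i^0+1)\le(2n/k)^k$. Hence, for $k\ge2$ and $n\ge40$,
\[
\sum_y\nu_t(y)\le\big(n(33+\ln n)\big)^ke^{-t/(8n)}\le n^{2k}e^{-t/(8n)}.
\]
This is at most $n^{-3}$ for $t=\lceil(16k+24)n\ln n\rceil$. Property (P2) finishes the upper bound, and (P3) is the lower bound.

\paragraph{Traps and Minority Rules} In the synchronous model it suffices to trap the first-order dynamics. Interiors are always taken relative to the simplex.

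\begin{lemma}[Property (P4)]
Consider a periodic schedule, and let $F$ be the composition of the maps $\Phi$ over one period. Let $U$ and $U'\subset\operatorname{int}U$ be nonempty compact subsets of the open simplex. Suppose that every $p\in U$ has $F^N(p)\in U'$ for some $N=N(p)\ge1$ that is bounded on $U$. Then the conclusion of Theorem~\ref{thm:sync} holds for every initial configuration in $U$.
\end{lemma}

Let $m\ge4$ be a power of two and $r=m-1$. Let $G=\mathbb F_2^{\log_2m}$, and let $\chi_1,\dots,\chi_r\colon G\to\{\pm1\}$ be its nontrivial characters. They form an orthogonal basis of the zero-sum vectors on $G$. The \emph{minority rule for $\chi_c$}, on the opinion set $G$, is the following. If $\chi_c$ takes both signs on the three tied opinions, choose the opinion whose sign occurs once. Otherwise choose uniformly.

\begin{lemma}[Property (P5)]
Under the minority rule for $\chi_c$, the uniform distribution is a fixed point of $\Phi$. Each $\chi_a$ is an eigenvector of the derivative at this point, with eigenvalue
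\[
\lambda_{c,a}=3/m\ \text{ if }a=c,\qquad \lambda_{c,a}=1+2/m\ \text{ if }a\ne c.
\]
\end{lemma}

For Theorem~\ref{thm:sync}(a), take $m=16$ and cycle through the $15$ minority rules. Replace the uniform choice by keeping one's own opinion. This makes the rules deterministic and leaves $\Phi$ unchanged, because the three inputs are exchangeable. The derivative of $F$ at the uniform distribution is the identity times $\frac3{16}(\frac98)^{14}<0.98$. So $F$ maps a small ball around this point into a smaller concentric ball, and (P4) applies.

\paragraph{Teams and a Clock} For Theorem~\ref{thm:sync}(b), let $m$ be a sufficiently large power of two. The opinions are the pairs $(c,i)\in[r]\times G$, so $k=rm$. We call $\{c\}\times G$ \emph{team} $c$, and write $x\in c$ for its members. Choose signs $\sigma_{a,c}\in\{\pm1\}$ such that the functions $\varphi_a(c,i)=\sigma_{a,c}\chi_a(i)$ satisfy
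\begin{equation}\label{eq:signs}
\Big|\sum_{a=1}^r\varphi_a(x)\varphi_a(y)\Big|\le r^{2/3}\quad\text{for all $x,y$ in different teams.}
\end{equation}
Such signs exist: for random signs, each of the fewer than $m^4$ pairs fails with probability at most $2e^{-r^{1/3}/2}$, by Hoeffding's inequality. We use as coordinates the \emph{team sizes} $q_c$ and the \emph{imbalances} $v_{c,a}$:
\[
q_c=\sum_{x\in c}p_x,\qquad v_{c,a}=\sum_{x\in c}\varphi_a(x)p_x,\qquad p_x=\frac1m\Big(q_c+\sum_av_{c,a}\varphi_a(x)\Big)\ \ (x\in c).
\]

The teams will take turns holding almost all nodes. We couple the $a$-th imbalances of all teams so that only one weighted sum of them can grow. Team $a$ then almost erases this sum during its turn, using the minority rule for $\chi_a$. For an $r\times r$ matrix $A$ and $\eps>0$, define
\begin{align*}
\Psi_c(q)&=q_c\big(1+\eps((Aq)_c-q^TAq)\big),\\
\Lambda_a(q)&=1+\tfrac2r(1-|q|^2)+\tfrac2m|q|^2-(1-\tfrac1m)q_a^2,
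\end{align*}
where $|\cdot|$ is the Euclidean norm. Note that $0<\Lambda_a(q)\le1+3/r-q_a^2$.

\begin{lemma}[Property (P6)]
Let $m$ be large. For every $A$ and all sufficiently small $\eps>0$, there is a rule, depending only on the set of tied opinions, with $\Phi(q,0)=(\Psi(q),0)$ and the following property. After a fixed rescaling of the imbalances, the derivative of $v^{new}$ with respect to $v$ at $(q,0)$ is a direct sum of $r\times r$ matrices $J_1(q),\dots,J_r(q)$ such that
\begin{enumerate}
\item[(i)] every column of $J_a(q)$ sums to $\Lambda_a(q)$;
\item[(ii)] $\|J_a(q)u\|_1\le(1-\min_cq_c^2+C\eps)\|u\|_1$ for all zero-sum vectors $u$, where $C$ depends only on $m$ and $A$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Property (P7)]
Let $m$ be large. There are a matrix $A$ and nonempty compact subsets $K$, $K'\subset\operatorname{int}K$ and $K''$ of the open simplex of team sizes such that the following holds for all sufficiently small $\eps>0$. Every $q\in K$ has an integer $1\le N=O(1/\eps)$ with
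\[
\Psi^t(q)\in K''\ \ (0\le t\le N),\qquad\Psi^N(q)\in K',\qquad\prod_{t=0}^{N-1}\Lambda_a(\Psi^t(q))\le\frac12\ \ (a\in[r]).
\]
\end{lemma}

Property (P1) is a direct comparison of probability flows. Property (P6) is an explicit construction, and (P7) combines averaging with the Brunn--Minkowski inequality. We prove these three next and then derive Theorem~\ref{thm:sync}(b). The routine proofs of (P2) to (P5) are in Appendix~\ref{app}.

\section{Details of the Analysis: Proving the Main Properties}

\subsection{Property (P1)}
\begin{proof}
Let $e_i$ denote the unit vectors, and fix $i\ne j$. A node moves from $i$ to $j$ either by drawing $j$ twice, or by drawing $j$ and some $l\notin\{i,j\}$ and resolving the tie in favor of $j$. Hence
\[
P(x,x-e_i+e_j)=\frac{x_ix_j\,(x_j+a_{ij}(x))}{n^3},\qquad a_{ij}(x)=\sum_{l\notin\{i,j\}}c_{ijl}\,x_l,
\]
where the numbers $c_{ijl}\in[0,2]$ depend only on the rule.

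Fix $y$ and put $a=a_{ij}(y)$. The weight that leaves $y$ by the move $i\to j$ is
\[
\mathrm{Out}_{ij}=n^{-3}\mu(y)\,y_iy_j\,(y_j+a).
\]
Weight can enter $y$ by this move only from $x=y+e_i-e_j$, and only if $y_j\ge2$. In that case $x_i,x_j\ge1$, so
\[
\mu(x)x_ix_j=\prod_{l\notin\{i,j\}}\frac1{\psi(y_l)}=\mu(y)\psi(y_i)y_j.
\]
Moreover $a_{ij}(x)=a$. The entering weight therefore satisfies
\[
\mathrm{In}_{ij}\le n^{-3}\mu(y)\,\psi(y_i)y_j\,(y_j-1+a).
\]
This also holds for $y_j\in\{0,1\}$, when the left side is zero and the right side is nonnegative.

If $y_i\ge1$, the terms with $a$ cancel, and $\mathrm{In}_{ij}-\mathrm{Out}_{ij}\le-n^{-3}\mu(y)y_iy_j$. If $y_i=0$, then $y_j-1+a\le2n$ gives $\mathrm{In}_{ij}\le n^{-2}\mu(y)y_j/(8k)$. Summing over all $i\ne j$, we obtain
\[
\sum_x\mu(x)P(x,y)-\mu(y)=\sum_{i\ne j}(\mathrm{In}_{ij}-\mathrm{Out}_{ij})\le\frac{\mu(y)}n\Big(-(1-\Sigma_2(y))+\frac18\Big).\qedhere
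\]
\end{proof}

\subsection{Property (P6)}
\begin{proof}
We first give a base rule that moves the team sizes according to $\Psi$. We then add corrections that couple the imbalances, and check that all probabilities remain nonnegative.

\paragraph{The Base Rule} For any teams $c,b,d$, not necessarily distinct, put
\[
\pi(c|b,d)=\frac13+\frac\eps6(A_{cb}+A_{cd}-A_{bd}-A_{db}).
\]
Then $\pi(c|b,d)+\pi(b|c,d)+\pi(d|c,b)=1$. Ties are broken as follows.
\begin{itemize}
\item Among members of three different teams $c,b,d$, the member of $c$ wins with probability $\pi(c|b,d)$.
\item Among one member of $c$ and two members of $b\ne c$, the member of $c$ wins with probability $\beta_{cb}=\frac mr\pi(c|b,b)$. The other two share the rest equally.
\item Among three members of $c$, use the minority rule for $\chi_c$.
\end{itemize}

Let $\gamma_b=\sum_{y\in b}p_y^2=(q_b^2+\sum_av_{b,a}^2)/m$. For $x\in c$, the base rule gives
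\begin{align*}
\Phi_x={}&\Phi^{\mathrm{in}}_x+3\sum_{b\ne c}q_b\big((1-\beta_{bc})q_cp_x+\beta_{bc}p_x^2\big)\\
&+3p_x\sum_{b\ne c}\beta_{cb}(q_b^2-\gamma_b)+3p_x\sum_{\substack{b,d\ne c\\ b\ne d}}\pi(c|b,d)q_bq_d .
\end{align*}
Here $\Phi^{\mathrm{in}}$ is $q_c^3$ times the map of (P5), applied to the normalized distribution within team $c$.

At $v=0$, the output is uniform within each team. Two draws from one team are distinct with probability $r/m$, which cancels the factor $m/r$ in $\beta_{cb}$. So the new size of team $c$ is $3q_c\sum_{b,d}\pi(c|b,d)q_bq_d=\Psi_c(q)$.

Since $\gamma_b$ has no linear term in $v$, the derivative at $v=0$ is diagonal. It multiplies $v_{c,a}$ by
\[
s_{c,a}=\lambda_{c,a}q_c^2+3q_c\sum_{b\ne c}q_b\Big(1-\beta_{bc}+\frac{2\beta_{bc}}m\Big)+3\sum_{b,d\ne c}\pi(c|b,d)q_bq_d .
\]
This quadratic form is affine in $\eps$, and its coefficient of $q_c^2$ does not involve $\eps$. At $\eps=0$ we have $3(1-\beta_{bc}+2\beta_{bc}/m)=2+1/r$. Thus
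\begin{equation}\label{eq:diag}
s_{c,a}=1+\frac{q_c(1-q_c)}r+(\lambda_{c,a}-1)q_c^2+\eps\sum_{b\ne c}q_bL_{bc}(q)
\end{equation}
for some linear forms $L_{bc}$ that do not depend on $\eps$ or $a$.

\paragraph{Transfers} Take teams $c\ne b$, any team $d$, and a vector $t\in\mathbb R^r$. Put
\[
T(x,y)=\frac16\sum_at_a\varphi_a(x)\varphi_a(y).
\]
The \emph{transfer} $(c,b,d,t)$ changes the rule as follows. For every triple of distinct opinions $x\in c$, $y\in b$, $z\in d$, in the tie $\{x,y,z\}$, add $T(x,y)$ to the winning probability of $x$ and subtract it from that of $z$. This adds to $\Phi$ the vector
\[
\sum_{x,y,z\text{ distinct}}6p_xp_yp_z\,T(x,y)\,(e_x-e_z).
\]
Without the distinctness condition, this sum equals
\[
q_d\sum_{x\in c}p_x\Big(\sum_at_av_{b,a}\varphi_a(x)\Big)e_x-\Big(\sum_at_av_{b,a}v_{c,a}\Big)\sum_{z\in d}p_ze_z.
\]
This vanishes at $v=0$, and its only first-order effect is
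\begin{equation}\label{eq:effect}
v_{c,a}^{new}\text{ increases by }q_cq_d\,t_a\,v_{b,a}\qquad(a\in[r]).
\end{equation}
Terms with $z=x$ are zero, so \eqref{eq:effect} is the true first-order effect when $d\ne b$.

When $d=b$, we must subtract the terms with $z=y$, namely $\sum_{x,y}6p_xp_y^2T(x,y)(e_x-e_y)$. These also vanish at $v=0$. To first order, they contribute $\frac2mq_cq_bt_av_{b,a}$ to $v^{new}_{c,a}$ and $-\frac1mq_b^2t_av_{c,a}$ to $v^{new}_{b,a}$. Consequently, the two transfers
\[
\Big(c,b,b,\frac{m}{m-2}\,t\Big)\quad\text{and}\quad\Big(b,c,b,-\frac{1}{m-2}\,t\Big)
\]
together have exactly the first-order effect \eqref{eq:effect} with $d=b$.

\paragraph{Choosing the Transfers} Let $\omega_{c,a}=2$ if $c=a$, and $\omega_{c,a}=1$ otherwise. Define the linear forms
\[
h_{c,a}(q)=\frac2r\sum_{d\ne c}q_d+(\lambda_{c,a}-1)q_c.
\]
For $c\ne b$, define vectors $t^{cbd}$ by comparing coefficients in
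\[
\sum_dt^{cbd}_aq_d=\frac{\omega_{b,a}}{\omega_{c,a}}\Big(\frac{q_b}r+h_{c,a}(q)-\eps L_{cb}(q)\Big).
\]
Add transfers that realize \eqref{eq:effect} with $t=t^{cbd}$, for all $c\ne b$ and all $d$. We still have $\Phi(q,0)=(\Psi(q),0)$, and different indices $a$ do not interact to first order.

Fix $a$ and rescale by $u_c=\omega_{c,a}v_{c,a}$. The derivative then has diagonal entries $s_{c,a}$ and off-diagonal entries $q_c(q_b/r+h_{c,a}-\eps L_{cb})$. By \eqref{eq:diag}, it can be written as
\[
(J_a)_{cb}=M_{cb}+q_ch_{c,a}+\eps E_{cb},\qquad M_{cb}=\mathbf 1_{c=b}\Big(1-\frac{q_c}r\Big)+\frac{q_cq_b}r,
\]
where $E$ is bounded, independent of $\eps$, and has zero column sums. The columns of $M$ sum to $1$, and $1+\sum_cq_ch_{c,a}=\Lambda_a$. This proves (i).

The term $q_ch_{c,a}$ does not depend on $b$, so it annihilates zero-sum vectors. The same holds for the matrix with all entries equal to $\min_cq_c^2/r$. Subtracting that matrix from $M$ leaves a nonnegative matrix with column sums $1-\min_cq_c^2$. This proves (ii).

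\paragraph{The Probabilities Are Valid} Transfers preserve total probability and do not affect ties within one team. Consider any other tie, first at $\eps=0$ and with $m\to\infty$. Its three base probabilities are $1/3+o(1)$.

Outside $a\in\{b,c\}$, the entries $t^{cbd}_a$ all have the same value, which is $O(1/r)$. The two remaining entries are also $O(1/r)$, with the single exception $t^{cbc}_c=-(1-3/m)/2$. By \eqref{eq:signs}, every transfer that we use therefore has $|T|=o(1)$, except that $(c,b,c,t^{cbc})$ has $|T|\le1/12+o(1)$. Each tie is modified a bounded number of times, and at most twice by an exceptional transfer. So every probability is at least $1/6-o(1)$.

For large fixed $m$ these probabilities are positive. By continuity they remain positive for small $\eps>0$.
\end{proof}

\subsection{Property (P7)}
\begin{proof}
The map $\Psi$ is the Euler scheme, with step $\eps$, for the flow
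\begin{equation}\label{eq:flow}
\dot q_c=q_c\big((Aq)_c-q^TAq\big).
\end{equation}
Let $\theta_c=2\pi c/r$ and $\zeta_c=(\cos\theta_c,\sin\theta_c)$. We take
\[
A_{cd}=\sin(\theta_c-\theta_d)+\delta\big(\alpha\cos(\theta_c-\theta_d)-\mathbf 1_{c=d}\big),
\]
with $\alpha$ and $\delta$ to be chosen. For $\delta=0$ the flow has a family of closed orbits. We show that a small $\delta>0$ traps the flow near some of them on which $\ln\Lambda_a$ has negative average. Throughout, $r$ is fixed and large, and implicit constants may depend on it.

\paragraph{Coordinates} Put $\xi_c=\ln q_c-\frac1r\sum_d\ln q_d$. This identifies the open simplex with the space of zero-sum vectors. On that space, $H=\ln\sum_ce^{\xi_c}$ is strictly convex with compact sublevel sets, and $q_c=e^{\xi_c-H}$. Write $\xi_c=\langle\zeta_c,z\rangle+w_c$, where $z\in\mathbb R^2$ and $w$ is orthogonal to the vectors $(1)_c$, $(\cos\theta_c)_c$ and $(\sin\theta_c)_c$.

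Let $g=\sum_cq_c\zeta_c=\nabla_zH$, let $g^\perp=(-g_2,g_1)$, and let $Q=|q|^2-1/r$. Then \eqref{eq:flow} reads $\dot\xi_c=\langle\zeta_c,g^\perp+\delta\alpha g\rangle-\delta(q_c-1/r)$. Hence
\begin{equation}\label{eq:slow}
\dot H=\delta\big(\alpha|g|^2-Q\big),\qquad\frac{d}{dt}|w|^2=-2\delta\langle w,q\rangle.
\end{equation}
For $\delta=0$, the vector $w$ is constant and $\dot z=g^\perp$. So for $h>\min_zH(z,w)$, the point $z$ runs around the closed convex curve $\{H(\cdot,w)=h\}$ with speed $|g|>0$. Write $\avg_{h,w}$ for the time average over this orbit. It depends continuously on $(h,w)$.

\paragraph{Teams Take Turns} Let $w=0$ and $h\to\infty$. On the orbit, $\max_c\langle\zeta_c,z\rangle\in[h-\ln r,h]$, so $|z|=\Theta(h)$. Also $\langle z,g\rangle=h+\sum_cq_c\ln q_c\in[h-\ln r,h]$. Thus the angular velocity $\langle z,g\rangle/|z|^2$ is $\Theta(1/h)$ everywhere.

If the direction of $z$ is at angle at least $s$ from all bisectors between consecutive $\zeta_c$, then the largest $\langle\zeta_c,z\rangle$ exceeds all others by $\Omega(hs)$. Therefore $\max_cq_c=1-o(1)$ for a $1-o(1)$ fraction of the time. By cyclic symmetry, for large $h$, each team $a$ has $q_a\ge1-1/r$ for at least a $1/(2r)$ fraction of the time. At those times $\Lambda_a\le5/r$, and always $\Lambda_a\le1+3/r$. So for $r>5e^6$ and all large $h$,
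\begin{equation}\label{eq:neg}
\avg_{h,0}\ln\Lambda_a\le\frac3r+\frac1{2r}\ln\frac5r<0.
\end{equation}

\paragraph{The Drift of $H$} Let $R(h)=\avg_{h,0}Q\,/\avg_{h,0}|g|^2$. Since $q$ is near a vertex of the simplex for almost all of the time, $R(h)\to1-1/r$. We claim that $R(h)<1-1/r$ for all large $h$. Indeed,
\[
\Big(1-\frac1r\Big)|g|^2-Q=\sum_{c\ne d}q_cq_d\Big[\Big(1-\frac1r\Big)\cos(\theta_c-\theta_d)+\frac1r\Big].
\]
The two consecutive teams whose directions enclose that of $z$ contribute at least $\frac12e^{2|z|\cos(2\pi/r)-2h}$. A negative term has $\cos(\theta_c-\theta_d)<0$, hence $|\zeta_c+\zeta_d|\le\sqrt2$, and its absolute value is at most $e^{\sqrt2|z|-2h}$. So the sum is positive for large $|z|$, which proves the claim.

\paragraph{The Drift of $w$} We claim that $\avg_{h,w}\langle w,q\rangle>0$ whenever $w\ne0$ and $h>\min_zH(z,w)$. Fix $h$, and let $S(w)$ be the area of the section $\{z:H(z,w)\le h\}$. We use the Brunn--Minkowski inequality: for planar convex bodies $B_0,B_1$, the square root of the area of $(1-s)B_0+sB_1$ is concave in $s\in[0,1]$.

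For two different sections and $0<s<1$, this combination is a compact set on which $H<h$, by strict convexity. It therefore has smaller area than the section that contains it. So $\sqrt S$ is strictly concave where it is positive.

Shifting the coordinates of $w$ cyclically only rotates the section. The $r$ shifts of $w$ average to $0$, so $S(0)>S(w)$. By concavity, $s\mapsto S(sw)$ has negative derivative at $s=1$. This derivative equals
\[
-\oint\frac{\langle w,q\rangle}{|g|}\,d(\text{length})=-\oint\langle w,q\rangle\,dt,
\]
which proves the claim.

\paragraph{The Trap} Choose $h_1>\ln r$ so large that \eqref{eq:neg} holds for all $h\ge h_1$ and $R(h_1)<1-1/r$. Choose $\alpha\in(R(h_1),1-1/r)$, and then $h_2>h_1$ with $R(h_2)>\alpha$. Let
\[
K=\{h_1\le H\le h_2,\ |w|\le\rho\}.
\]
For small $\rho>0$, every $q\in K$ lies on a closed orbit of the $\delta=0$ flow, with a period $\tau(q)$ that is continuous in $q$. By continuity and the two claims, these orbits satisfy:
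\begin{itemize}
\item $\avg\ln\Lambda_a<0$ for all $a$;
\item $\avg(\alpha|g|^2-Q)$ is positive if $H=h_1$ and negative if $H=h_2$;
\item $\avg\langle w,q\rangle>0$ if $|w|=\rho$.
\end{itemize}

Now run the flow with a small $\delta>0$ from $q\in K$ for time $\tau(q)$. It stays within $O(\delta)$ of the closed orbit. By \eqref{eq:slow}, uniformly on $K$, the changes of $H$ and of $|w|^2$ are
\[
\delta\tau\big(\avg(\alpha|g|^2-Q)+O(\delta)\big)\quad\text{and}\quad-2\delta\tau\big(\avg\langle w,q\rangle+O(\delta)\big).
\]
Consider any of the three inequalities that define $K$. In a fixed neighborhood of the set where it is tight, the change points strictly inward. Outside that neighborhood, a change of $O(\delta)$ cannot make it tight. So for small $\delta$, the endpoints form a compact subset of $\operatorname{int}K$. Also, $\int_0^{\tau(q)}\ln\Lambda_a\,dt$ is still bounded above by a negative constant. Fix such a $\delta$.

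Let $K'\subset\operatorname{int}K$ be a compact neighborhood of the endpoints, and let $K''$ be a compact neighborhood of these trajectories in the open simplex. Put $N=\lceil\tau(q)/\eps\rceil$. As $\eps\to0$, the Euler scheme converges to the flow, uniformly over $q\in K$. In particular, $\eps\sum_{t<N}\ln\Lambda_a(\Psi^t(q))$ converges uniformly to the negative integral above. All three conclusions follow for small $\eps$.
\end{proof}

\subsection{Putting Things Together}
\begin{proof}[Proof of Theorem~\ref{thm:sync}(b)]
Fix a large $m$, and take $A,K,K',K''$ from (P7). Fix $\eps$ so small that (P6) and (P7) apply, and that the factor in (P6)(ii) is less than $1$ on all of $K''$. Use the rule from (P6).

By (P7), the $\Psi$-orbit $q^0,q^1,\dots$ of any $q^0\in K$ splits into blocks of bounded length. Each block stays in $K''$, ends in $K'$, and has $\prod\Lambda_a\le1/2$. Hence $\prod_{s<t}\Lambda_a(q^s)$ decays exponentially in $t$, uniformly in $q^0$.

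By (P6)(i), the zero-sum subspace is invariant under $J_a(q)$, and $J_a(q)$ acts on the one-dimensional quotient as multiplication by $\Lambda_a(q)$. By (P6)(ii), it contracts the subspace uniformly. So in a fixed basis, the matrices $J_a(q^t)$ are bounded and block triangular, and the products of each diagonal block over the first $t$ rounds decay exponentially. The off-diagonal block of $J_a(q^{t-1})\cdots J_a(q^0)$ is a sum of $t$ terms, each exponentially small in $t$. Thus the whole product tends to $0$, uniformly in $q^0\in K$.

Consequently, every $q\in K$ has a bounded time $N'\ge1$, at the end of a block, such that $\Phi^{N'}(q,v)=(q',v')$ satisfies
\[
\Psi^{N'}(q)\in K',\qquad q'=\Psi^{N'}(q)+O(|v|),\qquad|v'|\le\tfrac12|v|+O(|v|^2),
\]
uniformly in $q$. For small $\rho'>0$, the set $U=K\times\{|v|\le\rho'\}$ lies in the open simplex, and these iterates map it into a compact subset of its interior. Since $U$ has nonempty interior, it contains a configuration for every large $n$. Property (P4), with period $1$, completes the proof.
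\end{proof}

\appendix
\section{Remaining Details: Properties (P2) to (P5)}\label{app}

\begin{proof}[Proof of (P2)]
Let $Z$ be the number of nodes that do not hold the leading opinion, and let $u=Z/n$. Under any rule, $Z$ decreases by $1$ with probability at least $u(1-u)^2$, and increases by $1$ with probability at most $(1-u)u^2$.

While $u\le1/3$, an increase is at most half as likely as a decrease, so $2^Z$ is a supermartingale. Starting from $Z\le n/4$, the probability that $Z$ ever exceeds $n/3$ is thus at most $2^{-n/12}$. Until that happens, the drift of $Z$ is at most $-u(1-u)(1-2u)\le-2Z/(9n)$. By Markov's inequality, the probability that $Z$ has never exceeded $n/3$ and is still positive after $t$ steps is at most $ne^{-2t/(9n)}$. For $t\ge18n\ln n$, this is at most $n^{-3}$.
\end{proof}

\begin{proof}[Proof of (P3)]
Let $D=\sum_i(p_i-1/k)^2$. Initially $D\le k/n^2\le1/n$, and at consensus $D>1/k^2$. A move $i\to j$ has probability $p_ip_j^2$ and changes $D$ by $2(p_j-p_i)/n+2/n^2$. Hence
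\[
\E[D^{new}-D]\le\frac2n\Big(\sum_ip_i^3-\Sigma_2^2\Big)+\frac{2\Sigma_2}{n^2}.
\]
The expression in parentheses is the variance of $p_i$ when $i$ is drawn from $p$. It is therefore at most $\sum_ip_i(p_i-1/k)^2\le p_{\max}D$.

While $D\le1/k^2$, we have $\Sigma_2\le p_{\max}\le2/k$. So the expectation of $D+1/n$ grows by a factor of at most $1+4/(kn)$ per step. Stop the process when $D$ first exceeds $1/k^2$. By Markov's inequality, it stops within $t$ steps with probability at most $(2k^2/n)e^{4t/(kn)}$. For $t\le\frac\eta4kn\ln n$, this is at most $2n^{-\eta}$.
\end{proof}

\begin{proof}[Proof of (P4)]
Let $L$ bound the number of rounds in $N(p)$ periods, over all $p\in U$. Every rule has $\Phi_i(p)\ge p_i^2$. So for $L$ rounds, every first-order trajectory from $U$ has all coordinates at least some constant $2c_0>0$.

Call a round \emph{good} if $\|p^{new}-\Phi(p)\|_\infty\le\kappa$. The maps $\Phi$ are Lipschitz, and $U'$ has positive distance from the complement of $U$. So for a small constant $\kappa>0$, a process that starts at $p\in U$ and has only good rounds keeps all coordinates at least $c_0$, and is back in $U$ after $N(p)$ periods. The argument then repeats.

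Given the past, each $p_i^{new}$ is an average of $n$ independent indicators. By Hoeffding's inequality, a round fails to be good with probability at most $2ke^{-2\kappa^2n}$. A union bound over $e^{cn}$ rounds, with $c$ small, finishes the proof.
\end{proof}

\begin{proof}[Proof of (P5)]
The sign of $\chi_c$ splits $G$ into two halves. Fix $i$. Let $s$ and $\gamma$ be the sums of $p_j$ and of $p_j^2$ over the half that contains $i$, and let $\bar s$ and $\bar\gamma$ be these sums over the other half. Opinion $i$ wins by a majority, or in a tie against two opinions of the other half, or with probability $1/3$ in a tie within its own half. So
\begin{align*}
\Phi_i&=3p_i^2(s+\bar s)-2p_i^3+3p_i(\bar s^2-\bar\gamma)+p_i\big((s-p_i)^2-\gamma+p_i^2\big)\\
&=p_i\big(s^2+3\bar s^2-\gamma-3\bar\gamma+(s+3\bar s)p_i\big).
\end{align*}
The uniform distribution has $s=\bar s=1/2$ and $\gamma=\bar\gamma=1/(2m)$, so it is fixed.

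For $a\ne c$, the character $\chi_a$ sums to zero on each half. A perturbation along $\chi_a$ thus leaves $s,\bar s,\gamma,\bar\gamma$ unchanged to first order, and the eigenvalue is $1+(s+3\bar s)/m=1+2/m$.

A perturbation along $\chi_c$ keeps $p$ uniform on each half, and $\Phi$ preserves this property. Substituting $p_i=2s/m$, $\gamma=2s^2/m$ and $\bar\gamma=2\bar s^2/m$ shows that $y=s-\bar s$ is mapped to $y^3+3y(1-y^2)/m$. The derivative at $y=0$ is $3/m$.
\end{proof}

\end{document}
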